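# A SHORT PROOF OF VARIATIONAL SELECTION CONSISTENCY FOR HIGH-DIMENSIONAL STRUCTURED MIXTURE MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Zhang and Shen established model selection consistency for mean-field spike-and-slab variational Bayes in a logistic-normal mixture model. We give a short, self-contained proof that works directly with the variational objective and needs no empirical process theory, tests, or analysis of the exact posterior. It rests on a change of measure to a prior with narrower slabs and on the closure of the mean-field family under fixing inclusion indicators. One inequality yields the selection theorem, with its original error bound, together with the accompanying results on model size and contraction. We make the hypotheses explicit and show by counterexample that two requirements absent from the printed conditions cannot be omitted.

*Key words and phrases:* Change of measure, mean-field approximation, mixture of regressions, support recovery.

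## 1. Introduction

Structured mixture models describe a population in which the treatment effect depends on a latent subgroup and subgroup membership depends on covariates (Shen and He, 2015). With many candidate covariates, spike-and-slab priors can select those affecting the response and those affecting membership (Zhang et al., 2025). Zhang and Shen (in press), henceforth ZS, proposed a variational Bayes (VB) approximation for this problem. Their main result, Theorem 2, bounds the expected VB mass of incorrect models within an $\ell_1$-ball by $\mathcal O(1/\kappa_n)+o(1)$, where $\kappa_n$ governs the slab width and the signal strength.

The usual route to such a result has two stages: control the exact posterior, then pay for the variational approximation (Ray and Szabó, 2022). ZS follow this route and handle the non-concave likelihood with a uniform empirical process bound in the style of Städler et al. (2010). Recent selection theorems for linear models also pass through the exact posterior (Li et al., 2026; Yang et al., 2026). Huang et al. (2026) instead compare values of the variational objective directly. Their argument uses the quadratic likelihood of linear regression and gives contraction and guarantees for a thresholded mean.

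In this paper, we prove the theorem of ZS by a direct comparison. There are two main steps. First, we compare the prior with one that has narrower slabs. This shows that each included coefficient of moderate size costs nearly $\log\tau$, where $\tau$ is the slab width, and the same calculation charges for lack of fit. Second, we discard the models for which this charge is insufficient. They form few groups, each obtained by fixing some inclusion indicators, so conditioning on a group gives another mean-field distribution. None of these can beat the optimum, and discarding them costs only the logarithm of their number. The randomness of the data is handled by one application of Markov's inequality.

The tools have precedents. The change-of-measure inequality is that of Zhang (2006), applied to tempered VB by Alquier and Ridgway (2020) and Yang et al. (2020). That a mixture of $m$ mean-field distributions gains at most $\log m$ goes back to Jaakkola and Jordan (1998); see also Li et al. (2026, Propositions 1 and 2). Zhang and Yang (2024) compare a mean-field optimum with its own conditionals to obtain tail bounds. Lower bounds on variational scales from smoothness appear in Domke (2020), and recovering a mixture from its moments is classical (Lindsay, 1989). Our contribution is to combine these tools into Lemma S3, and each is proved in the form needed.

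Section 2 fixes the setting, Section 3 states the results and compares the hypotheses with those of ZS, and Section 4 discusses their scope. The complete proof is Section S1. Section S2 contains the counterexamples, on which the proof does not depend.

## 2. Problem Setup

This section recalls the model, prior and variational family of ZS. As in their main theorem, the noise variance is one.

### 2.1 The mixture model

The covariates $z_i\in\mathbb R^{p_Z}$ and $x_i\in\mathbb R^{p_X}$ are fixed, and $p=p_Z+p_X\ge2$. The pairs $(t_i,y_i)$, $i\le n$, are independent. The treatment $t_i\in\{0,1\}$ may be fixed or randomized, with a law free of the parameter. Given $t_i$, the response has density

$$
f_{\theta,i}(y)=\pi(x_i^T\gamma)\,\varphi(y-z_i^T\beta-t_i\alpha_1)+\{1-\pi(x_i^T\gamma)\}\,\varphi(y-z_i^T\beta-t_i\alpha_2),\tag{2.1}
$$

where $\varphi$ is the standard normal density, $\pi(u)=e^u/(1+e^u)$, and $\theta=(\beta,\gamma,\alpha_1,\alpha_2)\in\mathbb R^{p+2}$. The model $S\subseteq\{1,\dots,p\}$ of $\theta$ is the support of $(\beta,\gamma)$. The true value $\theta_0$ has model $S_0$, of size $s_0\ge1$.

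### 2.2 The prior

Under the prior $\Pi$ the coordinates are independent, with

$$
\theta_j\sim(1-q_j)\delta_0+q_jN(0,\tau_j^2).
$$

For $j\le p$, we take $\tau_j\asymp\tau$ and $q_j$ bounded away from one, uniformly in $j$. For the two treatment effects, $q_j=1$ and $\tau_j=\sigma_\alpha$ is fixed.

### 2.3 The variational posterior

The family $\mathcal Q$ consists of the products

$$
\bigotimes_{j=1}^{p+2}\{(1-\eta_j)\delta_0+\eta_jN(\mu_j,\sigma_j^2)\},\qquad \eta_j\in[0,1],\quad \eta_{p+1}=\eta_{p+2}=1.
$$

Write $Qg=\int g\,dQ$ and $\ell(\theta)=\sum_i\log\{f_{\theta,i}(y_i)/f_{\theta_0,i}(y_i)\}$. Up to a term free of $Q$, the Kullback–Leibler divergence of $Q$ from the exact posterior is

$$
F(Q)=\mathrm{KL}(Q\|\Pi)-Q\ell.\tag{2.2}
$$

The VB posterior $Q^*$ is any measurable minimizer of $F$ over $\mathcal Q$. Neither the prior nor the family is truncated.

## 3. Model Selection and Estimation

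We state the results in the order and with the numbering used by ZS. Their proofs are in Section S1.

### 3.1 Notation

Let $Z$ and $X$ be the design matrices and $T=(t_1,\dots,t_n)^T$. Put $\tilde Z=(Z,T)$, and let $\mathrm D(T)$ be the diagonal matrix formed from $T$. A subscript $S$ selects the covariates in $S$, with $\tilde Z_S=(Z_S,T)$. For a matrix, $\|\cdot\|$ is the largest Euclidean norm of a column. Set

$$
N=n\vee p^2,\qquad b_n=\min_{j\in S_0}|\theta_{0j}|,\qquad \Theta(M)=\{\theta:\|\theta-\theta_0\|_1\le M\},
$$

with $M$ fixed. The relabelling $(\beta,\gamma,\alpha_1,\alpha_2)\mapsto(\beta,-\gamma,\alpha_2,\alpha_1)$ preserves the likelihood, the prior and $S$. We write $\theta^\circ$ for $\theta$ if $\alpha_1\ge\alpha_2$, and for its relabelling otherwise.

Expectation under $\theta_0$ is denoted by $\mathbb E$. The constant $C$ may change from line to line and depends only on the fixed constants in the setup and conditions. Inequalities are asserted for all large $n$.

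### 3.2 Conditions and results

**Condition 1** (Boundedness and heterogeneity). *For a constant $K\ge1$, the entries of $Z$, $X$, $\theta_0$ and $X\gamma_0$ are at most $K$ in absolute value, and $\alpha_{10}-\alpha_{20}\ge1/K$.*

This is our reading, uniform in $n$, of three assumptions that ZS make in words: bounded covariates, an $\ell_1$-bounded parameter space, and heterogeneous treatment effects. It does not require $\|\theta_0\|_1$ to be bounded. The sign of $\alpha_{10}-\alpha_{20}$ is a labelling convention.

**Condition 2** (Restricted eigenvalue). *For a constant $\lambda_1>0$ and a sequence $L_n\ge2$, all eigenvalues of*

$$
n^{-1}\mathbb E[\tilde Z_S^T\tilde Z_S]\quad\text{and}\quad n^{-1}\mathbb E[X_S^T\mathrm D(T)X_S]
$$

*are at least $\lambda_1$ whenever $|S|\le L_ns_0$.*

ZS impose eigenvalue bounds on $\tilde Z_S^T\tilde Z_S/n$ and $X_S^TX_S/n$ over a space of considered models, which we take to include these sizes. If treatment is randomized with probabilities bounded away from zero, their condition implies Condition 2. If $T$ is fixed, their bound on $X$ must be read on the treated rows, because the other rows carry no information about $\gamma$; see Proposition 1(b).

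**Condition 3** (Prior). *(i) $n\tau^2\asymp N^{1+c}$ for a constant $c>0$. (ii) $q_j\asymp1/p$ uniformly in $j\le p$.*

These are the prior rates of ZS.

**Lemma 1.** *Under Conditions 1 and 3, for any positive sequence $L_n$,*

$$
\mathbb E\,Q^*(\theta\in\Theta(M):|S|\ge L_ns_0)\le C/L_n+o(1).
$$

**Theorem 1.** *Under Conditions 1–3, for any positive sequence $M_n\le L_n$,*

$$
\mathbb E\,Q^*\left(\theta\in\Theta(M):\|\theta^\circ-\theta_0\|_2\ge\frac{\sqrt{M_ns_0\log p}}{\|X\|\vee\|\tilde Z\|}\right)\le\frac{C\log N}{M_n\log p}+o(1).
$$

In the high-dimensional regime $\log n=\mathcal O(\log p)$, this is the bound $C/M_n+o(1)$ of ZS. The relabelling is needed because $F$ is invariant under it. It has no effect on $\Theta(M)$ when $M\le\alpha_{10}-\alpha_{20}$.

For exact selection, ZS use a wider slab and a beta-min condition.

**Condition 4.** *Let $\kappa_n\ge\kappa_0$ for a constant $\kappa_0>0$. (i) In place of Condition 3(i), $n\tau^2\asymp N^{1+c\kappa_ns_0}$. (ii) $b_n\ge\kappa_n\sqrt{s_0\log p/n}$.*

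**Theorem 2.** *Under Conditions 1, 2 (with $L_n=2$), 3(ii) and 4(i),*

$$
\mathbb E\,Q^*(\theta\in\Theta(M):S\ne S_0)\le\frac{C}{\kappa_n}+\frac{C\kappa_ns_0\log N}{nb_n^2}+o(1).\tag{3.1}
$$

*If Condition 4(ii) also holds, and either $\log n=\mathcal O(\log p)$ or $\log n=o(\kappa_n\log p)$, then*

$$
\mathbb E\,Q^*(\theta\in\Theta(M):S\ne S_0)\le\frac{C}{\kappa_n}+o(1).\tag{3.2}
$$

Inequality (3.2) is the main theorem of ZS, with the same prior, family, event, signal threshold and rate. The proof does not use their assumption $\log p=o(n)$, their upper eigenvalue bound, or their restriction on $\kappa_n$ relative to $L_n$. It places no further restriction on the growth of $s_0$.

### 3.3 Two requirements that cannot be omitted

The numbered conditions of ZS give no lower bound on $p$ and do not mention the treated rows. Without these qualifications, (3.2) can fail.

**Proposition 1.** *In each of the following settings there is an example with $\kappa_n\to\infty$ in which the left side of (3.2) stays bounded away from zero.*

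*(a) Conditions 1, 2, 3(ii) and 4 hold, and $p=2$.*

*(b) Conditions 1, 3(ii) and 4 hold, $\log n=\mathcal O(\log p)$, $T$ is fixed, and Condition 2 holds with $X_S^TX_S$ in place of $X_S^T\mathrm D(T)X_S$.*

*In both examples $\log p=o(n)$, and the eigenvalues of $X^TX/n$ and $\tilde Z^T\tilde Z/n$ are bounded away from zero and infinity.*

## 4. Discussion

The proof uses the mixture likelihood in only two ways. Its logarithm becomes convex in each coordinate after adding a quadratic, and its Hellinger distance dominates the parameter distance on bounded sets. The remaining steps concern the prior and the product form of $\mathcal Q$.

Like the theorem of ZS, our results concern a global variational optimum and make no assertion about the mass outside $\Theta(M)$. We have not treated their extension to an unknown noise variance.

## Supplementary Materials

## S1. Proofs of the Results in Section 3.2

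We first introduce some notation and state three lemmas, which are proved in Section S1.2. Define the Rényi divergence of order $1/2$,

$$
H(\theta)=-2\log\mathbb E\,e^{\ell(\theta)/2}.
$$

Jensen's inequality gives $0\le H\le-\mathbb E\ell$. Both $|\ell|$ and $H$ grow at most quadratically in $\theta$, so their integrals below are finite.

Under either Condition 3(i) or 4(i), we can fix a constant $\epsilon\in(0,1]$ with $\tau\ge N^{10\epsilon}$. Put

$$
r=N^\epsilon,\qquad \Lambda=\log\tau-5\epsilon\log N\in[\tfrac12\log\tau,\ \log\tau].
$$

Let $(\eta_j,\mu_j,\sigma_j)$ be the parameters of $Q^*$. Write $Q^*=\sum_Sw_SG_S$, where $w_S$ is the probability of model $S$ and $G_S$ is the product Gaussian law on the coordinates $\bar S=S\cup\{p+1,p+2\}$. Define

$$
g_S=G_S(\Theta(M)),\qquad B_S=\epsilon\,G_SH+\Lambda(|S|-s_0).
$$

Thus $B_S$ adds a charge for lack of fit to a charge for model size.

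Call a coordinate $j$ *tame* if $\mu_j^2+\sigma_j^2\le r^2$. Call $S$ tame if every $j\in\bar S$ is tame. Other models contribute little to $\Theta(M)$:

$$
g_S\le C/r\qquad\text{if }S\text{ is not tame}.\tag{S.1}
$$

Indeed, since $\varphi(u)\le(1+u^2)^{-1/2}$, the slab density of a non-tame coordinate at a point $|x|<r$ is at most $\{\sigma_j^2+(x-\mu_j)^2\}^{-1/2}\le1/(r-|x|)$. On $\Theta(M)$ that coordinate lies in $[-K-M,K+M]$.

**Lemma S1.** *Under Conditions 1 and 2, there is a constant $c_1>0$ such that $H(\theta)\ge c_1n\|\theta^\circ-\theta_0\|_2^2$ for all $\theta\in\Theta(M)$ with $|S\cup S_0|\le L_ns_0$.*

The next two lemmas assume Conditions 1 and 3(ii), together with 3(i) or 4(i).

**Lemma S2.** *For every data set, $F(Q^*)\le\Lambda s_0+Cs_0\log N$, and $\sigma_j\ge1/N$ whenever $\eta_j>0$.*

**Lemma S3.** *On an event $\Omega$ of probability at least $1-1/N$,*

$$
\sum_{S\ \mathrm{tame}}w_S\max(B_S,0)\le Cs_0\log N.
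$$

### S1.1 Proofs of the main results

**Proof of Lemma 1 and Theorem 1.** Here $\Lambda\asymp\log N$, so Lemma S3 gives, on $\Omega$,

$$
\int_{\{S\ \mathrm{tame}\}}(H+|S|\log N)\,dQ^*\le Cs_0\log N.
$$

Hence the tame models with $|S|+s_0\ge L_ns_0$ have mass at most $C/L_n$. On the remaining tame models, the event in Theorem 1 implies $H\ge c_1M_ns_0\log p/K^2$, by Lemma S1 and $\|X\|\vee\|\tilde Z\|\le K\sqrt n$. That part has mass at most $C\log N/(M_n\log p)$. Add $C/r$ from (S.1) and $1/N$ for $\Omega^c$. This proves Lemma 1 and, since $M_n\le L_n$, Theorem 1. ∎

**Proof of Theorem 2.** Put $\delta=2\Lambda/(\epsilon c_1nb_n^2)$. We claim that

$$
S\ne S_0\ \text{ and }\ g_S>\delta\quad\Longrightarrow\quad B_S\ge\Lambda.
$$

This is immediate if $|S|>s_0$. Otherwise $k=|S_0\setminus S|\ge1$ and $|S\cup S_0|\le2s_0$. Lemma S1 then gives $\epsilon G_SH\ge\epsilon c_1nkb_n^2g_S\ge2k\Lambda$. Since $|S|-s_0\ge-k$, the claim follows.

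Split the incorrect models into those that are not tame, those with $g_S\le\delta$, and the rest. By (S.1), the claim and Lemma S3, on $\Omega$,

$$
Q^*(\theta\in\Theta(M):S\ne S_0)=\sum_{S\ne S_0}w_Sg_S\le\frac Cr+\delta+\frac{Cs_0\log N}{\Lambda}.\tag{S.2}
$$

Condition 4(i) gives $\Lambda\asymp\kappa_ns_0\log N$, and adding $1/N$ for $\Omega^c$ proves (3.1). Under Condition 4(ii), the second term of (3.1) is at most $C\log N/(\kappa_n\log p)$. Since $\log N\le\log n+2\log p$, this gives (3.2). ∎

### S1.2 Proofs of the lemmas

**Proof of Lemma S1.** On $\Theta(M)$, the quantities $z_i^T(\beta-\beta_0)$, $x_i^T\gamma$, $\alpha_1$ and $\alpha_2$ are uniformly bounded. Relabelling preserves these bounds, so we may assume $\alpha_1\ge\alpha_2$.

Shift $y_i$ by $-z_i^T\beta_0$, and let $f,f_0$ be its densities given $t_i$ under $\theta,\theta_0$. Put $h_i^2=\int(\sqrt f-\sqrt{f_0})^2$, and let $m,m^0\in\mathbb R^3$ be the vectors of their first three moments. The sixth moments are bounded, so Cauchy–Schwarz gives

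$$
|m_k-m_k^0|\le h_i\left\{\int y^{2k}(\sqrt f+\sqrt{f_0})^2\,dy\right\}^{1/2}\le Ch_i,\qquad k=1,2,3.\tag{S.3}
$$

Suppose $t_i=1$. Then $f$ is determined by $\psi=(a_1,a_2,u)$, where $a_k=z_i^T(\beta-\beta_0)+\alpha_k$ and $u=x_i^T\gamma$. Write $d=a_1-a_2\ge0$, $\pi=\pi(u)$ and $v=\pi(1-\pi)d^2$. The mean of $f$ is $a_2+\pi d$, its variance is $1+v$, and its third central moment is $\zeta=v(1-2\pi)d$. When $v>0$, these relations invert to

$$
d=\sqrt{4v+(\zeta/v)^2},\qquad \pi=\frac12\left(1-\frac{\zeta}{vd}\right)\in(0,1),\qquad a_2=m_1-\pi d.
$$

Thus $\psi$ is a smooth function of $m$ on the open set $U=\{m:m_2-m_1^2>1\}$.

By Condition 1, $m^0$ lies in a fixed compact subset of $U$. Hence $\|\psi-\psi_0\|_2\le C\|m-m^0\|_2$ whenever $\|m-m^0\|_2$ is below a fixed positive threshold. Above that threshold the same inequality holds because $\psi$ and $\psi_0$ are bounded. By (S.3), $\|\psi-\psi_0\|_2\le Ch_i$.

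If $t_i=0$, then (S.3) with $k=1$ gives $|z_i^T(\beta-\beta_0)|\le Ch_i$. So in both cases

$$
Ch_i^2\ge\sum_{k=1}^2\{z_i^T(\beta-\beta_0)+t_i(\alpha_k-\alpha_{k0})\}^2+t_i\{x_i^T(\gamma-\gamma_0)\}^2.
$$

By independence, $H=-2\sum_i\log(1-\mathbb Eh_i^2/2)\ge\sum_i\mathbb Eh_i^2$. Summing the last display and applying Condition 2 to $S\cup S_0$ proves the lemma. ∎

For the remaining proofs, let $\rho_S$ be the prior probability of model $S$. Condition 3(ii) enters only through

$$
\log(1/\rho_S)\le|S|\log N+C.\tag{S.4}
$$

Suppose $Q$ has model weights $v_S$ and slabs $N(\mu_j,\sigma_j^2)$, while $\nu$ has model weights $\rho_S$ and slabs $N(0,u_j^2)$. Then

$$
\mathrm{KL}(Q\|\nu)=\sum_Sv_S\Big\{\log\frac{v_S}{\rho_S}+\sum_{j\in\bar S}k_j(u_j)\Big\},\qquad k_j(u)=\log\frac u{\sigma_j}+\frac{\mu_j^2+\sigma_j^2}{2u^2}-\frac12.\tag{S.5}
$$

**Proof of Lemma S2.** The logarithm of each summand in (2.1) has second derivative at least $-K^2$ in each coordinate of $\theta$. Sums of log-convex functions are log-convex, so

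$$
\tilde\ell(\theta)=\ell(\theta)+nK^2\|\theta-\theta_0\|_2^2/2
$$

is convex in each coordinate.

Let $Q_0\in\mathcal Q$ select $S_0$ with probability one and have slabs $N(\theta_{0j},1/n)$. Jensen's inequality, applied one coordinate at a time, gives $Q_0\tilde\ell\ge\tilde\ell(\theta_0)=0$. Hence $-Q_0\ell\le K^2(s_0+2)/2$. With (S.4) and (S.5),

$$
F(Q^*)\le F(Q_0)\le s_0\log\tau+Cs_0\log N.
$$

Since $\log\tau=\Lambda+5\epsilon\log N$, the first assertion follows.

As a function of $\sigma_j$ alone,

$$
F(Q)=\text{constant}+\eta_j\{-\log\sigma_j+(\tau_j^{-2}+nK^2)\sigma_j^2/2\}-Q\tilde\ell.
$$

Increasing $\sigma_j$ adds independent centred noise to that slab, so $Q\tilde\ell$ is nondecreasing in $\sigma_j$ by Jensen's inequality. If $\eta_j>0$, then $F$ is strictly decreasing while $\sigma_j^{-2}>\tau_j^{-2}+nK^2$. At the optimum, therefore, $\sigma_j^{-2}\le\tau_j^{-2}+nK^2\le N^2$. ∎

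**Proof of Lemma S3.** *Step 1: change of measure.* Let $\nu$ be the prior with all $p+2$ standard deviations $\tau_j$ replaced by $r$. The function $(\ell+\epsilon H)/(1+\epsilon)$ is a convex combination of $\ell$ and $(\ell+H)/2$, and $\mathbb Ee^\ell=\mathbb Ee^{(\ell+H)/2}=1$. Therefore

$$
W=\int e^{(\ell+\epsilon H)/(1+\epsilon)}\,d\nu
$$

satisfies $\mathbb EW\le1$, and $\Omega=\{W\le N\}$ has probability at least $1-1/N$. Jensen's inequality gives $Qg\le\mathrm{KL}(Q\|\nu)+\log\int e^g\,d\nu$. Take $g=(\ell+\epsilon H)/(1+\epsilon)$. On $\Omega$, simultaneously for all $Q$ of the form in (S.5),

$$
F(Q)\ge\epsilon QH+\mathrm{KL}(Q\|\Pi)-(1+\epsilon)\mathrm{KL}(Q\|\nu)-2\log N.\tag{S.6}
$$

Let $A_0$ be the set of tame models with $B_S>0$, and let $\omega_0$ be its $Q^*$-probability. If $\omega_0=0$ there is nothing to prove. Otherwise put $Q=Q^*(\cdot\mid S\in A_0)$. For a tame coordinate with $\eta_j>0$, (S.5) and Lemma S2 give

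$$
k_j(r)\le2\log N,\qquad k_j(\tau_j)-k_j(r)\ge\log(\tau_j/r)-\tfrac12.
$$

Write $\bar s=\int|S|\,dQ$. By (S.4) and (S.5),

$$
\begin{aligned}
\mathrm{KL}(Q\|\nu)&\le(3\bar s+C)\log N,\\
\mathrm{KL}(Q\|\Pi)-\mathrm{KL}(Q\|\nu)&\ge\bar s\,(\log\tau-2\epsilon\log N)-C\log N.
\end{aligned}
$$

So (S.6) yields $F(Q)\ge\epsilon QH+\Lambda\bar s-C\log N$. Subtract the bound on $F(Q^*)$ in Lemma S2 and multiply by $\omega_0$ to obtain

$$
\sum_{S\in A_0}w_SB_S\le\omega_0\{F(Q)-F(Q^*)\}+Cs_0\log N.\tag{S.7}
$$

*Step 2: conditioning.* Since $\omega_0>0$, both treatment coordinates are tame. Partition the models outside $A_0$ into cells $A_1,\dots,A_m$ as follows.

- Each tame model outside $A_0$ forms its own cell. It has $B_S\le0$, hence $|S|\le s_0$, so there are at most $(p+1)^{s_0}$ such cells.
- The non-tame models are grouped by their smallest non-tame coordinate. This gives at most $p$ cells.

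Each of these cells is specified by fixing some inclusion indicators. Conditioning $Q^*$ on it just resets the corresponding $\eta_j$ to zero or one. Thus $Q^{(k)}=Q^*(\cdot\mid S\in A_k)$ belongs to $\mathcal Q$, and $F(Q^{(k)})\ge F(Q^*)$, for $k\ge1$.

Let $\omega_k=Q^*(S\in A_k)$, omit null cells, and put $Q^{(0)}=Q$. On $A_k$ we have $dQ^*=\omega_k\,dQ^{(k)}$, so (2.2) gives

$$
F(Q^*)=\sum_{k=0}^m\omega_k\{F(Q^{(k)})+\log\omega_k\}\ge\omega_0F(Q)+(1-\omega_0)F(Q^*)-\log(m+1).
$$

As $m+1\le2(p+1)^{s_0}\le N^{2s_0}$, it follows that $\omega_0\{F(Q)-F(Q^*)\}\le2s_0\log N$. Substituting this in (S.7) completes the proof. ∎

## S2. Proof of Proposition 1

Both examples modify one base experiment. Take $p_Z=p_X=1$ and $z_i=x_i=1$. Leave the first $\lfloor n/2\rfloor$ subjects untreated and treat the rest. Let

$$
\theta_*=(\beta,\gamma,\alpha_1,\alpha_2)=(0,1,1,-1),\qquad\kappa_n=\log\log n,\qquad\tau=n^{\kappa_n},
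$$

and let $S_*$ be the model of $\theta_*$. Allow any common inclusion probability $q\in[1/n,1/2]$, so that (S.4) holds with $N=n$. We claim that, on an event $\Omega_*$ of $\theta_*$-probability at least $1-2/n$,

$$
Q^*(\|\theta-\theta_*\|_1\le7,\ S=S_*)\ge1-o(1),\tag{S.8}
$$

with a deterministic $o(1)$.

The derivation of (S.6) also applies with $\epsilon=1$ and with $\nu$ having standard deviations $\sqrt2\tau_j$. Here

$$
2k_j(\sqrt2\tau_j)-k_j(\tau_j)=\log(2\tau_j/\sigma_j)-\tfrac12.
$$

By Lemma S2, $Q^*H\le C\log\tau=o(n)$ with probability at least $1-1/n$.

Next, $H$ is at least $\lfloor n/2\rfloor$ times the sum of the squared Hellinger distances in the two treatment arms, and this sum does not depend on $n$. Suppose it tends to zero along a sequence of parameters. The untreated arm forces $\beta\to0$. In the treated arm, dividing characteristic functions by that of $N(0,1)$ shows that the two-point mixing laws converge weakly to the true one. Hence $\theta^\circ\to\theta_*$.

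The relabelling of $\theta_*$ lies at $\ell_1$-distance $6$ from $\theta_*$. Thus $H\ge n/C$ outside the ball of radius $7$, and that region has $Q^*$-mass $o(1)$. Applying (S.2) with $M=7$, $s_0=b_n=1$ and $c=2$ now proves (S.8).

*(a)* Take $q=1/2$, and obtain $\theta_0$ from $\theta_*$ by setting $\beta_0=\kappa_n\sqrt{2\log2/n}$. The stated conditions hold with $s_0=2$ and $c=1$. If the subgroup labels were observed, the likelihood ratio of $\theta_0$ to $\theta_*$ would have second moment $e^{n\beta_0^2}=4^{\kappa_n^2}$ under $\theta_*$. Hiding the labels cannot increase it. By Cauchy–Schwarz,

$$
P_{\theta_0}(\Omega_*^c)\le(2\cdot4^{\kappa_n^2}/n)^{1/2}\to0.
$$

Since $S_*\ne S_0$, (S.8) shows that the left side of (3.2), with $M=8$, tends to one.

*(b)* Take $p=\lfloor\sqrt n\rfloor$ and $q=1/p$. Add $p-2$ columns to $X$ that vanish on the treated subjects. On the untreated subjects, let them be the first $p-2$ nonconstant discrete Fourier cosine vectors, with amplitude one. Then $X^TX/n$ is diagonal with entries bounded away from zero and infinity. Extend $\theta_*$ by giving the first new column coefficient one and the others zero. The stated conditions hold with $s_0=2$, $c=1$ and $b_n=1$.

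The new coefficients do not enter the likelihood. Their factors in $Q^*$ therefore equal their priors, and the remaining factors solve the base problem. All the new coefficients vanish with $Q^*$-probability $(1-1/p)^{p-2}\to e^{-1}$. By (S.8), the left side of (3.2), with $M=8$, is at least $e^{-1}-o(1)$. ∎

## References

Alquier, P. and J. Ridgway (2020). Concentration of tempered posteriors and of their variational approximations. *The Annals of Statistics 48*(3), 1475–1497.

Domke, J. (2020). Provable smoothness guarantees for black-box variational inference. In *Proceedings of the 37th International Conference on Machine Learning*.

Huang, Q., H. Zhang, and H. Zhang (2026). A structured variational Bayes method for sparse linear regression: Theory and computation. arXiv:2612.04907.

Jaakkola, T. S. and M. I. Jordan (1998). Improving the mean field approximation via the use of mixture distributions. In *Learning in Graphical Models*. Kluwer.

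Li, H., Y. Golub, and X. Lu (2026). Adaptive mixture variational inference for spike-and-slab regression. arXiv:2609.38656.

Lindsay, B. G. (1989). Moment matrices: Applications in mixtures. *The Annals of Statistics 17*(2), 722–740.

Ray, K. and B. Szabó (2022). Variational Bayes for high-dimensional linear regression with sparse priors. *Journal of the American Statistical Association 117*(539), 1270–1281.

Shen, J. and X. He (2015). Inference for subgroup analysis with a structured logistic-normal mixture model. *Journal of the American Statistical Association 110*(509), 303–312.

Städler, N., P. Bühlmann, and S. van de Geer (2010). $\ell_1$-penalization for mixture regression models. *Test 19*(2), 209–256.

Yang, Y., P. Chen, F. Yang, and C. You (2026). Variational Bayes for variable selection with adaptive sharing across populations and responses. arXiv:2610.39677.

Yang, Y., D. Pati, and A. Bhattacharya (2020). $\alpha$-variational inference with statistical guarantees. *The Annals of Statistics 48*(2), 886–905.

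Zhang, R., N. N. Narisetty, X. He, and J. Shen (2025). Bayesian variable selection on structured logistic-normal mixture models for subgroup analysis. *Electronic Journal of Statistics 19*(1), 2876–2922.

Zhang, R. and J. Shen (in press). Variational Bayes for high-dimensional structured mixture model. *Statistica Sinica*. doi:10.5705/ss.202025.0226.

Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *The Annals of Statistics 34*(5), 2180–2210.

Zhang, Y. and Y. Yang (2024). Bayesian model selection via mean-field variational approximation. *Journal of the Royal Statistical Society, Series B 86*. arXiv:2312.10607.
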